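# A Necessary and Sufficient Condition for Pooled Replicates of a Finite Point Process to Be Contiguous to a Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Intensity estimators for $n$ replicated point patterns often use only the pooled pattern. For an arbitrary point process with an integrable intensity function, we determine when the pooled pattern is contiguous to the Poisson process of the same intensity. This holds if and only if no nontrivial linear statistic of a replicate is deterministic, and exchanging one of $n$ Poisson patterns for a replicate changes the probability of every rare event by $o(1/n)$. No bound on the number of points, mixing condition or higher moment is assumed. Under second-order uniform integrability, a uniform version holds for triangular arrays whose replicates share an intensity but may differ in law. We verify the condition for classes of Cox, determinantal and repulsive Gibbs processes, and find the exact threshold for a multiscale cluster process.

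**Keywords:** replicated spatial point patterns; superposition; contiguity; intensity function; generating functional

**2020 Mathematics Subject Classification:** 62M30, 60G55

## §1. Introduction

In microscopy and neuroanatomy a spatial point process is often observed many times, once for each subject or specimen [1,2]. First-order inference from such data begins with pooling. The kernel estimator of Diggle [3], averaged over the replicates, and the Poisson composite likelihood [4] both depend on the $n$ patterns only through their superposition $S_n$. If the patterns are Poisson, then so is $S_n$, and the theory of independent observations applies. Real patterns, however, are clustered or regular in an unknown way.

Zhao and Zhou [5] expanded the mean square error of the averaged kernel estimator, and the interaction between points does not enter their leading terms; see also [6]. Yet their simulations suggest that clustering decides which of two bandwidth selectors is better. Both observations lead to one question. For which processes does *every* statement about $S_n$ that holds with probability tending to one in the Poisson case remain true? In the language of Le Cam [7], when is $S_n$ contiguous to the Poisson process?

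Classical superposition theory does not answer this. The theorem of Grigelionis [8] concerns sparse summands. For a fixed summand the Poisson approximation bounds of [9] do not tend to zero, and Cong, Xia and Zhang [10] obtained convergence for a different approximating process in a Wasserstein metric. The closest work concerns the broken sample problem, in which each replicate has exactly two points. Bai and Hsing [11] gave conditions for contiguity to independent samples, and Jiao, Wu and Xu [12] proved them necessary. Han and Niles-Weed [13] treated one-point replicates with different laws. These arguments bound a $\chi^2$ divergence. That approach fails under strong clustering: if the variance of the number of points is finite and at least twice its mean, the normal limit of the total count already makes the divergence unbounded.

This paper answers the question for every point process with an integrable intensity function. The criterion involves a single replicate placed in a Poisson background. Under second-order uniform integrability it also characterizes contiguity uniformly over a model, for replicates with a common intensity and possibly different laws. The main tool is a dimension-free spectral radius bound for convolution powers on Poisson space.

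Section 2 states the results. Section 3 draws consequences for bandwidth selection, and Section 4 gives two examples. Section 5 contains the proofs and Section 6 concludes.

## §2. The Pooled Pattern and Its Asymptotic Properties

Let $N$ be a point process on a Borel set $D\subset R^d$, with law $P$ and intensity function $\lambda$. Put $\mu(\mathrm ds)=\lambda(s)\mathrm ds$ and assume $0<\mu(D)<\infty$. For a pattern $\eta$, write $|\eta|$ for its number of points and $\eta(f)=\sum_{s\in\eta}f(s)$. The norm of $L^2(\mu^k)$ is $|\cdot|_2$. When it exists, $g_k$ denotes the density of the $k$th factorial moment measure with respect to $\mu^k$. Thus $g=g_2$ is the pair correlation function.

Superposition of independent patterns is written as multiplication of their laws, so $S_n$ has law $P^n$. Let $\Pi_\nu$ be the Poisson law with intensity measure $\nu$, and put $\Pi^t=\Pi_{t\mu}$. We say that $P^n$ is *contiguous* to $\Pi^n$ if $\Pi^n(A_n)\to0$ implies $P^n(A_n)\to0$. We call $N$ *nondegenerate* if $N(f)$ is not almost surely constant for any nonzero $f\in L^2(\mu)$.

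**Theorem 1** The following statements are equivalent.

(i) $P^n$ is contiguous to $\Pi^n$.

(ii) $N$ is nondegenerate and, for all events $A_n$,
$$\Pi^n(A_n)\to0\quad\Longrightarrow\quad P\Pi^{n-1}(A_n)-\Pi^n(A_n)=o(1/n).\tag{1}$$

(iii) $N$ is nondegenerate and $P^n\Pi^{an}$ is contiguous to $\Pi^{(a+1)n}$ for some integer $a\geqslant0$.

Condition (1) concerns only the first of the $n$ exchanges that turn $\Pi^n$ into $P^n$. The theorem says that, for a nondegenerate process, this first exchange decides the matter. It also says that adding a fixed multiple of Poisson noise never repairs a failure of contiguity.

The condition can be read from the density of one replicate. By the Mecke formula [14, Chapter 4] and the reformulation (4) below, (1) holds exactly when $p=\mathrm dP/\mathrm d\Pi$ exists and the variables
$$t\sum_{\xi\subset\eta}t^{-|\xi|}\,[p(\xi)-1],\qquad \eta\sim\Pi^t,\quad t\geqslant1,$$
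are uniformly integrable.

Next let $\mathcal F$ be a family of laws as above, whose intensities may differ. Let $\mathcal T_n$ be the set of products of $n$ members of $\mathcal F$, repetitions allowed. *All laws in one expression are understood to have the same intensity, and $\Pi$ refers to that intensity.*

**Theorem 2** Suppose that each member of $\mathcal F$ has a pair correlation function and that
$$\lim_{M\to\infty}\sup_{P\in\mathcal F}\Big\{\mathsf E[N(D)^2;N(D)>M]+\int_{g>M}g^2\mathrm d\mu^2\Big\}=0.\tag{2}$$
Then the following statements are equivalent.

(i) For each $\epsilon>0$ there is $\delta>0$ such that $\Pi^n(A)\leqslant\delta$ implies $S(A)\leqslant\epsilon$, for all $n\geqslant1$, $S\in\mathcal T_n$ and events $A$.

(ii) The same holds for $S=P^n$, $P\in\mathcal F$.

(iii) There is $\gamma>0$ with $\mathsf{Var}\,N(f)\geqslant\gamma|f|_2^2$ for all $P\in\mathcal F$ and $f\in L^2(\mu)$. Moreover, for each $\epsilon>0$ there is $\delta>0$ such that, for all $n\geqslant1$, $P\in\mathcal F$ and $A$,
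$$\Pi^n(A)\leqslant\delta\quad\Longrightarrow\quad n\,|P\Pi^{n-1}(A)-\Pi^n(A)|\leqslant\epsilon.\tag{3}$$

The criterion can be checked for the usual models.

**Theorem 3** $P^n$ is contiguous to $\Pi^n$ in each of the following cases.

(a) $N$ is a Cox process with random intensity function $\Lambda$, $g\in L^2(\mu^2)$, and $\mathsf P(\int\Lambda^2/\lambda\,\mathrm ds>x)=O(1/x)$.

(b) $N$ is nondegenerate and $|g_k|_2\leqslant C^k$ for some $C$ and all $k$.

Furthermore, for each $C$, statement (i) of Theorem 2 holds for the family of all Cox processes with $\mu(D)\leqslant C$ and $\mathsf E\Lambda(s)^3\leqslant C\lambda(s)^3$.

Case (a) applies whenever $\mathsf E\int\Lambda^2/\lambda\,\mathrm ds<\infty$. This includes the Neyman–Scott processes simulated in [5] and log-Gaussian Cox processes with bounded variance function.

Case (b) includes Hermitian determinantal processes with all eigenvalues below one, for which $g_k\leqslant1$. It also includes repulsive pairwise interaction processes with integrable activity, for which $g_k\leqslant\mathsf P(N=\emptyset)^{-k}$. Both are nondegenerate, because the empty pattern and $\mu$-almost all one-point patterns have positive density.

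## §3. Bandwidth Selection

**Corollary 4** Suppose that the conditions of Theorem 1 hold. Divide the replicates into a fixed number of prescribed groups. Let $\Psi_n$ be a real function of the pooled patterns of the groups, possibly depending on $\lambda$. If $\Psi_n$ converges in probability to a constant, or is bounded in probability, for Poisson replicates, then the same holds under $P$. Under the conditions of Theorem 2, such statements that are uniform over the intensities transfer uniformly over $\mathcal F$.

The corollary covers least-squares and composite likelihood cross-validation, both in leave-one-point-out form and with a fixed number of folds of replicates. If the ratio of their losses has a constant limit for Poisson data, it has the same limit for every process of that intensity covered by Theorem 3, however strong the clustering.

For a concrete case, let $k$ be a symmetric, compactly supported, Hölder continuous kernel with $\int k=1$ and $\int k^2<2k(0)$. Stone [15] considered independent observations from a bounded density with bounded one-dimensional marginals. He proved that the integrated square error at his least-squares cross-validation bandwidth, divided by its infimum over all bandwidths, tends to one almost surely.

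A Poisson pattern is such a sample with an independent size. Hence, for bounded $D$ and $\lambda$ and under the conditions of Theorem 1, the same ratio tends to one in probability when $\lambda/\mu(D)$ is estimated from $S_n$. No selector can then be asymptotically better for this kernel and loss. The leave-one-pattern-out criteria of [5] use all the replicate labels, so the corollary does not describe their own limits.

## §4. Examples

The first example shows that square integrability of $g$ is not the threshold.

**Example 5** Let $D$ be the unit torus, with Poisson parents of intensity $\kappa$. Each parent has a Poisson($\beta$) number of offspring, uniform in a cube centred at the parent. The cubes have independent volumes $V$, with $\mathsf P(V\leqslant v)=v^a$ on $(0,1]$. Then $g\in L^2$ for all $a>1/2$, but *contiguity holds if and only if $a\geqslant1$*.

Indeed, at maximum-norm distance $r$,
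$$0\leqslant g-1\leqslant\kappa^{-1}\mathsf E[V^{-1};V\geqslant r^d]\leqslant\kappa^{-1}r^{-db}\,\mathsf EV^{b-1}.$$
For $a>1/2$ we may choose $\max(1-a,0)<b<1/2$, which gives $g\in L^2$.

Let $a\geqslant1$ and let $J$ be the number of parents. Since $(\int\Lambda^2)^{1/2}\leqslant\beta\sum_{j\leqslant J}V_j^{-1/2}$, a union bound gives $\mathsf P(\int\Lambda^2>\beta^2x)\leqslant\mathsf EJ^3/x$. Theorem 3(a) applies.

Let $a<1$. Choose $k$ with $a<(k-1)/k$, and let $A_n$ be the event that some cube of volume $n^{-1/a}$ contains at least $k$ points. Then $\Pi^n(A_n)=O(n^{k-(k-1)/a})\to0$. Under $P^n$, the number of clusters with $V\leqslant n^{-1/a}$ and at least $k$ offspring is Poisson with a fixed positive mean. Thus $P^n(A_n)\not\to0$.

The second example shows that boundedness of each correlation function is not sufficient either.

**Example 6** For each $k\geqslant3$, with probability $2^{-k}$, let $N$ consist of $k$ uniform points of $[0,1)$ conditioned to have sum in $[0,4^{-k^2}]$ modulo one. Otherwise let $N$ be empty. Any $k-1$ of the $k$ points are independent and uniform, so $\lambda$ and $g$ are constant and every $g_k$ is bounded. For $n=2^k$, some $k$ points of $S_n$ have such a sum with probability at least $1-\mathrm e^{-1}$. Under $\Pi^n$ this probability is at most $(n\lambda)^k4^{-k^2}\to0$.

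## §5. Proofs

Complex measures on the space of finite patterns form a commutative Banach algebra under superposition and the total variation norm $\|\cdot\|$. Its unit $1$ is the point mass at the empty pattern. For measurable $z$ with $|z|\leqslant1$, the generating functional
$$\widehat H(z)=\int\prod_{s\in\eta}z(s)\,H(\mathrm d\eta)$$
is multiplicative in $H$, and $|\widehat H(z)|\leqslant\|H\|$.

Consider a family of pairs $(H,R)$, where $R$ is a probability law. We write $H\prec R$ if for each $\epsilon>0$ there is $M$ such that every $H$ is within $\epsilon$ of a measure $fR$ with $|f|\leqslant M$. The family is indexed by all parameters not declared fixed. Throughout, $\mu(D)$ is bounded over $\mathcal F$. We use four elementary facts.

**(F1)** $H\prec R$ means that the densities exist and are uniformly integrable. Equivalently, $\|H\|$ is bounded and $\sup_{R(A)\leqslant\delta}|H(A)|\to0$ uniformly as $\delta\to0$. The relation is transitive. It is preserved by uniform approximation in norm, and by linear combinations with bounded sum of absolute coefficients.

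**(F2)** If $H\prec R$ and $H'\prec R'$, then $H\otimes H'\prec R\otimes R'$ and $HH'\prec RR'$.

**(F3)** $\Pi^s\prec\Pi^t$ if $s\geqslant0$, $t\geqslant1$ and $|s-t|$ is bounded. Indeed, the density has second moment $\exp\{\mu(D)(s-t)^2/t\}$.

**(F4)** If $H\prec R$ and $H$ has total mass zero, then $\|R^LH\|\to0$ uniformly as $L\to\infty$. To see this, take $f$ bounded and centred. Then $R^L(fR)$ is the image under summation of $(L+1)^{-1}\sum_if(\eta_i)\,R^{\otimes(L+1)}$, which has norm $O(L^{-1/2})$.

Put $\Delta=P-\Pi$ and $X_t=t\Pi^t\Delta$. Condition (3) is equivalent to
$$X_t\prec\Pi^t\qquad(t\geqslant1\text{ real},\ P\in\mathcal F).\tag{4}$$
For $n\Pi^{n-1}\Delta$ has mass zero and the only atom of $\Pi^n$ is the empty pattern, so (3) bounds its norm. Hence (3) says that $n\Pi^{n-1}\Delta\prec\Pi^n$, and (F2) and (F3) give (4). Conversely, (4) gives this relation for $n\geqslant2$, and $P\leqslant\mathrm e^{\mu(D)}P\Pi\prec\Pi$ gives it for $n=1$. In particular, (4) implies, for some constant $B$,
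$$P\prec\Pi,\qquad\|\Pi^t\Delta\|\leqslant B/t\quad(t>0).\tag{5}$$

The first lemma gives necessity.

**Lemma 7** If $P^n\Pi^{an}\prec\Pi^{(a+1)n}$ for a fixed integer $a\geqslant0$, then (4) holds.

**Proof** The case $n=1$ gives $P\leqslant\mathrm e^{a\mu(D)}P\Pi^a\prec\Pi$, so (4) holds on bounded ranges of $t$. By (F4), fix an integer $L\geqslant a$ with $\|\Pi^{Ln}(P^i-\Pi^i)\|\leqslant1/4$ for all $i\leqslant n$. For $t=(L+1)n$ put
$$E_t=\frac1n\sum_{i=0}^{n-1}\Pi^{t-i}(P^i-\Pi^i),\qquad Y_t=2(L+1)\Pi^{t+Ln+1}(P^n-\Pi^n).$$
Then $\|E_t\|\leqslant1/4$, $E_t\prec\Pi^t$, $\|Y_t\|\leqslant4(L+1)$ and $Y_t\prec\Pi^{2t}$. The identity $P^n-\Pi^n=\Delta\sum_{i<n}P^i\Pi^{n-1-i}$ becomes
$$X_{2t}=Y_t-2E_tX_t.$$
Along $t_j=2^j(L+1)$ this gives $\|X_{t_j}\|\leqslant8(L+1)$.

Fix $r$ and iterate the identity $r$ times. For $j\geqslant r$ it expresses $X_{t_j}$ as a measure $\prec\Pi^{t_j}$ plus a remainder of norm at most $2^{3-r}(L+1)$. Since $r$ is arbitrary, $X_{t_j}\prec\Pi^{t_j}$. For $t_j\leqslant t<2t_j$ use $X_t=(t/t_j)X_{t_j}\Pi^{t-t_j}$. □

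For sufficiency, we first show by analytic continuation that a proportional amount of Poisson noise is enough. The remaining lemmas remove the noise.

**Lemma 8** Assume (4) and fix $m$. Then $T\Pi^t\prec\Pi^{t+j}$ for $t\geqslant1$, $j\leqslant mt$ and $T\in\mathcal T_j$.

**Proof** Take a sequence of such data and events $A$ with $\Pi^{t+j}(A)\to0$. We must show $T\Pi^t(A)\to0$. Bounded $t$ is covered by (5) and (F2), so assume $t\to\infty$. Write $T=\prod_{i\leqslant j}(\Pi+\Delta_i)$ and consider the polynomials
$$\phi(w)=\Big[\Pi^t\prod_{i\leqslant j}(\Pi+w\Delta_i)\Big](A).$$
At $w\in[0,1]$ each factor is a probability law. Dividing $\Pi^t$ among $l$ factors $\Delta_i$ and using (5), we bound the $l$th Taylor coefficient at $w$ by $\binom jl(Bl/t)^l\leqslant(\mathrm eBm)^l$. The polynomials are therefore uniformly bounded on a fixed complex neighbourhood of $[0,1]$.

At $w=0$ the constant coefficient tends to zero. For fixed $l\geqslant1$, the $l$th coefficient is a bounded multiple of an average of the values at $A$ of
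$$\Pi^{j-l}\prod_{i\in I}\big[(t/l)\Pi^{t/l}\Delta_i\big]\prec\Pi^{t+j},\qquad|I|=l.$$
It also tends to zero. Hence $\phi\to0$ near the origin, and Vitali's convergence theorem gives $\phi(1)\to0$. □

**Lemma 9** Assume (2) and the variance bound in Theorem 2(iii). There are $C,\delta_0>0$ such that, for $P\in\mathcal F$, $|z|\leqslant1$ and $|z-1|_2\leqslant\delta_0$,
$$|\widehat\Delta(z)|\leqslant C|z-1|_2^2,\qquad|\widehat P(z)|\leqslant\exp(-\gamma|z-1|_2^2/8).$$

**Proof** Put $u=z-1$, $Y=\prod_{s\in N}z(s)$ and $R=Y-1-N(u)$. Let $x=N(|u|)$ and $q=\sum_{s\ne s'\in N}|u(s)u(s')|$. Enumerating the points gives $R=\sum_iu(s_i)[\prod_{j<i}z(s_j)-1]$, so $|R|\leqslant\min(q/2,2x)$. Also $\mathsf Eq\leqslant|g|_2|u|_2^2$. Applying this to $P$ and to $\Pi$ proves the first inequality.

Since $x^2\leqslant q+2x$, we have $x^2\leqslant2q+4$, and hence $|R|^2\leqslant24q\min(q,1)$. Let $g^*\leqslant g$ be the density of the measure $\mathsf E[\min(q,1)\sum_{s\ne s'}\delta_{(s,s')}]$. Then $\mathsf E|R|^2\leqslant24|g^*|_2|u|_2^2$, and for every $M$,
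$$|g^*|_2^2\leqslant M\,\mathsf E[N(D)^2\min(q,1)]+\int_{g>M}g^2\mathrm d\mu^2.$$
By (2), $|g^*|_2\to0$ uniformly as $|u|_2\to0$. For small $\delta_0$ it follows that $\mathsf{Var}\,Y\geqslant\gamma|u|_2^2/4$. Finally, $|\mathsf EY|^2\leqslant1-\mathsf{Var}\,Y$. □

We next need to pass from generating functionals to norms, uniformly along a sequence. Such uniform control fails in general convolution algebras [16]. Here it follows from the Wiener–Itô expansion, which we recall.

Let $\nu$ be a finite measure and $e_s$ the point mass at the pattern $\{s\}$. For $h\in L^2(\nu^k)$ put
$$\partial_h=\int h(s_1,\ldots,s_k)\prod_{i=1}^k(e_{s_i}-1)\,\mathrm d\nu^k.$$
This depends only on the symmetrization $\tilde h$, and $\partial_h\partial_{h'}=\partial_{h\otimes h'}$. By [14, Chapters 12 and 18], for $b>0$ the measures with a square integrable density $f$ with respect to $\Pi_{b\nu}$ are exactly the sums
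$$f\Pi_{b\nu}=\sum_{k\geqslant0}\partial_{h_k}\Pi_{b\nu},\qquad\int|f|^2\mathrm d\Pi_{b\nu}=\sum_{k\geqslant0}k!\,b^{-k}\int|\tilde h_k|^2\mathrm d\nu^k<\infty.\tag{6}$$
The density of the $k$th term is $b^{-k}$ times the multiple Wiener–Itô integral of $h_k$.

**Lemma 10** Let $\nu_n$ be finite measures and $b_0$ a fixed positive integer. Let $H_n=G_n\Pi_{\nu_n}$ with $G_n\prec\Pi_{b_0\nu_n}$. Suppose that $\limsup_n|\widehat H_n(z_n)|\leqslant\rho$ whenever $|z_n|\leqslant1$ and $\sup_n\int|z_n-1|^2\mathrm d\nu_n<\infty$. Then for each $\rho'>\rho$ there is $l$ with $\liminf_n\|H_n^l\|<(\rho')^l$.

**Proof** Fix a free ultrafilter on the positive integers and write $\operatorname{Lim}$ for limits along it. Bounded sequences of measures, modulo those with $\operatorname{Lim}\|\cdot\|=0$, form a commutative unital Banach algebra. By Gelfand's spectral radius formula, it suffices to prove $|\chi(H)|\leqslant\rho$ for each character $\chi$ of this algebra.

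We drop the index $n$, and in this proof $|\cdot|_2$ refers to $\nu^k$. Put $\zeta=\chi(\Pi_\nu)$. If $\zeta=0$ then $\chi(H)=0$, so assume $|\zeta|=\mathrm e^{-\beta}$ with $0\leqslant\beta<\infty$.

*Step 1: the character has product form.* For bounded sequences $h$ in $L^2(\nu^k)$ define $\ell_k(h)=\chi(\partial_h\Pi_\nu)/\zeta$. By (6) this is a bounded linear functional on the ultraproduct of these Hilbert spaces. The Riesz theorem gives a bounded sequence of symmetric functions $u_k$ with $\ell_k(h)=\operatorname{Lim}\int hu_k\mathrm d\nu^k$. Multiplicativity of $\chi$ gives $\ell_{j+k}(h\otimes h')=\ell_j(h)\ell_k(h')$.

Put $u=u_1$. We show by induction that $\operatorname{Lim}|u_k-u^{\otimes k}|_2=0$. Let $k\geqslant2$, $v=u_k-u^{\otimes k}$ and $a=\operatorname{Lim}|v|_2^2$. By the induction hypothesis, $\operatorname{Lim}\int v\,(h\otimes h')\mathrm d\nu^k=0$ for all bounded $h,h'$ of orders $j$ and $k-j$, where $0<j<k$. So the norm of the operator $L^2(\nu^j)\to L^2(\nu^{k-j})$ with kernel $v$ has limit zero. In particular $\ell_k(\bar v)=a$. For each fixed $l$, (6) with $b=l$ yields
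$$|\zeta a|^{2l}=|\chi(\partial_{\bar v^{\otimes l}}\Pi_{l\nu})|^2\leqslant l^{-kl}\operatorname{Lim}\sum_\pi\langle v^{\otimes l},v^{\otimes l}\circ\pi\rangle,$$
where $\pi$ runs over the permutations of the $kl$ variables.

The permutations that map blocks onto blocks contribute $l!\,(k!)^la^l$. For any other $\pi$, some factor $v$ and some factor $\bar v$ share exactly $j$ variables, with $0<j<k$. Integrate these variables first. The resulting function has $L^2$ norm at most $|v|_2$ times the above operator norm. Each remaining variable occurs in exactly two factors, so repeated use of the Cauchy–Schwarz inequality shows that the term has limit zero. (This use of vanishing contractions is familiar from [17].) Thus $|\zeta|^2a^2\leqslant k!\,l^{1-k}a$ for all $l$, and $a=0$.

Now let $b$ be a fixed positive integer, and let $G=f\Pi_{b\nu}$ with $f$ bounded in $L^2$. After multiplication by $\Pi_\nu$, the $k$th term in (6) has norm $O((b/(b+1))^{k/2})$, uniformly in $n$. We may therefore apply $\chi$ term by term:
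$$\chi(G)=\zeta^b\operatorname{Lim}\Phi(u),\qquad\Phi(u)=\sum_k\int h_ku^{\otimes k}\mathrm d\nu^k=\widehat G(1+u)\,\mathrm e^{-b\int u\,\mathrm d\nu}.\tag{7}$$
Here $\widehat G(1+u)$ exists because $\prod_{s\in\eta}(1+u(s))$ is square integrable under $\Pi_{b\nu}$. By (6), $\Phi$ is Lipschitz on bounded subsets of $L^2(\nu)$, uniformly in $n$.

*Step 2: moving $1+u$ into the unit disc.* Write $1+u=r\mathrm e^{\mathrm i\vartheta}$ with $r\geqslant0$. Then $|r-1|\leqslant|u|$ and $|\mathrm e^{\mathrm i\vartheta}-1|\leqslant2|u|$. Fix $M>1$ and put $w=(1+M(r-1))_+\,\mathrm e^{-\mathrm i\vartheta}$.

Let $G_w$ have density $\mathrm e^{\int(1-w)\mathrm d\nu}\prod_{s\in\eta}w(s)$ with respect to $\Pi_\nu$. The second absolute moment of this density is $\exp|w-1|_2^2$, which is bounded in $n$. Direct calculation and (7) give
$$\|G_w\|=\exp\int(|w|-\operatorname{Re}w)\,\mathrm d\nu,\qquad\chi(G_w)=\zeta\operatorname{Lim}\exp\int(w-1)u\,\mathrm d\nu.$$
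With $F=\{r<1-1/M\}$, the inequality $|\chi(G_w)|\leqslant\operatorname{Lim}\|G_w\|$ reads
$$\operatorname{Lim}\Big[M\int_{F^c}(r-1)^2\mathrm d\nu+\int_F(1-r)\,\mathrm d\nu+\int r(1-\cos\vartheta)\,\mathrm d\nu\Big]\leqslant\beta.$$
Define $z_M=1+u$ on $F$ and $z_M=\mathrm e^{\mathrm i\vartheta}$ on $F^c$. Then $|z_M|\leqslant1$ and $|z_M-1|\leqslant2|u|$. The last display and the Cauchy–Schwarz inequality give
$$\operatorname{Lim}|z_M-1-u|_2^2\leqslant\beta/M,\qquad\operatorname{Lim}\int(1-\operatorname{Re}z_M)\,\mathrm d\nu\leqslant\beta+O(M^{-1/2}).$$

Replacing $u$ by $z_M-1$ in (7) and letting $M\to\infty$, we obtain
$$|\chi(G)|\leqslant\limsup_{M\to\infty}\operatorname{Lim}|\widehat G(z_M)|.$$
Both sides are 1-Lipschitz in $G$, so the inequality extends to every $G\prec\Pi_{b\nu}$. Taking $b=b_0+1$ and $G=H$ gives $|\chi(H)|\leqslant\rho$. □

The next lemma says that the replicates themselves smooth the difference $\Delta$. Turning spectral information into decay in norm is in the spirit of the Katznelson–Tzafriri theorem [18].

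**Lemma 11** Assume (2) and Theorem 2(iii). For each $\epsilon>0$ there are positive integers $m,M$ such that $t\|T\Pi^t\Delta\|\leqslant\epsilon$ for all integers $t\geqslant M$, $T\in\mathcal T_{mt}$ and $P\in\mathcal F$.

**Proof** With $\Delta_i=P_i-\Pi$, define
$$c_l(m)=\limsup_{t\to\infty}\ \sup_{T\in\mathcal T_{mt},\,P_i\in\mathcal F}t^l\|T\Pi^t\Delta_1\cdots\Delta_l\|.$$
By (5), $c_l(m)\leqslant(Bl)^l$. It decreases to a limit $c_l$ as $m\to\infty$, and we must show $c_1=0$.

Write $T=T'Q_t\cdots Q_{Lt-1}$ with $T'\in\mathcal T_{mLt}$ and $Q_s\in\mathcal F$. Replacing the $Q_s$ by $\Pi$ one at a time, as in Lindeberg's method, gives
$$\|T\Pi^t\Delta_1\cdots\Delta_l\|\leqslant\|T'\Pi^{Lt}\Delta_1\cdots\Delta_l\|+\sum_{s=t}^{Lt-1}\|T'\Pi^s\Delta_1\cdots\Delta_l(Q_s-\Pi)\|.$$
Hence $c_l\leqslant L^{-l}c_l(m)+c_{l+1}(m)/l$. Letting $L,m\to\infty$ gives $c_l\leqslant c_{l+1}/l$, and so
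$$c_1\leqslant c_l/(l-1)!\qquad(l\geqslant1).\tag{8}$$

Fix $m$. Let $\mathcal H_t$ consist of the combinations $\sum_ia_i\,tT_i\Pi^t\Delta_i$ with $T_i\in\mathcal T_{mt}$ and $\sum|a_i|\leqslant1$. For $t\geqslant3$ put $\nu=t\mu/3$. Since
$$tT\Pi^t\Delta=3X_{t/3}\cdot T\Pi^{t/3}\cdot\Pi_\nu,$$
Lemma 8 and (4) show that each $H\in\mathcal H_t$ equals $G\Pi_\nu$ with $G\prec\Pi_{(3m+2)\nu}$. If $|z|\leqslant1$ and $|z-1|_2\leqslant\delta_0$, Lemma 9 gives
$$|\widehat H(z)|\leqslant\sup_{\theta\geqslant0}C\theta\,\mathrm e^{-\gamma m\theta/8}\leqslant\rho_m:=\frac{8C}{\gamma m}.$$

There is $l$ such that $\|H^l\|\leqslant(2\rho_m)^l$ for all large $t$ and all $H\in\mathcal H_t$. Otherwise we could choose $t_n\to\infty$ and $H_n\in\mathcal H_{t_n}$ with $\|H_n^{n!}\|>(2\rho_m)^{n!}$. Then $\|H_n^l\|>(2\rho_m)^l$ for all $l\leqslant n$, contradicting Lemma 10.

For independent random signs $\sigma_i$,
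$$H_1\cdots H_l=\frac{l^l}{l!}\,\mathsf E\Big[\sigma_1\cdots\sigma_l\Big(\frac1l\sum_i\sigma_iH_i\Big)^l\Big].$$
For large $t$, a product of $l$ members of $\mathcal H_t$ therefore has norm at most $(2\mathrm e\rho_m)^l$. Using this with $\lfloor t/l\rfloor$ in place of $t$ gives $c_l(m)\leqslant(2\mathrm e\rho_ml)^l$. By (8), $c_1\leqslant(4\mathrm e^2\rho_m)^l$, which is at most $4\mathrm e^2\rho_m$ for large $m$. Thus $c_1=0$. □

**Lemma 12** Assume (2) and Theorem 2(iii). There are $c>0$ and $n_0$ such that $\|S\wedge\Pi^n\|\geqslant c$ for all $n\geqslant n_0$ and $S\in\mathcal T_n$. Here $\wedge$ denotes the minimum of two measures.

**Proof** *Step 1: a bounded amount of noise.* Fix $m,M$ from Lemma 11 with $\epsilon=1/48$. Telescoping gives
$$\|T\Pi^t(V-\Pi^j)\|\leqslant\epsilon\qquad(t\geqslant M,\ T\in\mathcal T_{mt},\ V\in\mathcal T_j,\ j\leqslant t).\tag{9}$$
For $t=2^iM$, let $\omega(t)$ be the supremum of $\|T(V\Pi^M-\Pi^t)\|$ over $T\in\mathcal T_{mt}$ and $V\in\mathcal T_{t-M}$. Then $\omega(M)=0$.

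Write $V\in\mathcal T_{2t-M}$ as $V_0V_1V_2$, with $V_0\in\mathcal T_M$ and $V_1,V_2\in\mathcal T_{t-M}$. With $W_i=V_i\Pi^M-\Pi^t$,
$$V\Pi^M-\Pi^{2t}=V_1V_2\Pi^M(V_0-\Pi^M)+W_1W_2+\Pi^tW_1+\Pi^tW_2.$$
Multiply by $T\in\mathcal T_{2mt}$, giving half of its factors to each $W_i$ in the product term. By (9), $\omega(2t)\leqslant\omega(t)^2+3\epsilon$. Induction yields $\omega(t)\leqslant6\epsilon=1/8$.

Let $n\geqslant(m+1)M$ and $S\in\mathcal T_n$. Choose the largest $t=2^iM$ with $(m+1)t\leqslant n$. Then $S\Pi^M$ is within $1/8$ of $S^*\Pi^t$ for some $S^*\in\mathcal T_{n-t+M}$, and $S^*\Pi^t\prec\Pi^{n+M}$ by Lemma 8. So there are a uniform constant $C_1$ and a function $0\leqslant\varphi\leqslant1$ with
$$\varphi\cdot(S\Pi^M)\leqslant C_1\Pi^{n+M},\qquad\int\varphi\,\mathrm d(S\Pi^M)\geqslant3/4.\tag{10}$$

*Step 2: finding this noise inside a few replicates.* Fix $j$ with $\Pi^M(|\eta|>j)\leqslant1/8$ throughout $\mathcal F$, and let $V=P_1\cdots P_j\in\mathcal T_j$. Colour each point of a pattern with law $V$ red or blue by a fair coin. Let $J$ be the joint law of the red part $\eta$ and the blue part $\xi$. Since $V\prec\Pi^j\prec\Pi^{2M}$, we have $J\prec\Pi^M\otimes\Pi^M$.

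For the $i$th pattern let $a_i(s)=\int g(s,s')\mu(\mathrm ds')$, the mean number of other points given a point at $s$. By Jensen's inequality, its red part is empty with probability at least $2^{-\mu(D)}$. Likewise its red part equals $\{s\}$ with $\mu$-density at least $2^{-1-a_i(s)}$.

The integrals $\int a_i\mathrm d\mu$ are bounded. We may thus fix $C_2$ so that $D_0=\{\max_ia_i\leqslant C_2\}$ satisfies $M\mu(D\setminus D_0)\leqslant1/8$. Then $A=\{|\eta|\leqslant j,\ \eta\subset D_0\}$ has $\Pi^M(A)\geqslant3/4$. Taking at most one red point from each pattern shows that the law of $\eta$ is at least $c_1\Pi^M|_A$, with a uniform $c_1>0$. By (10),
$$\int\varphi(\sigma+\eta)\,S(\mathrm d\sigma)J(\mathrm d\eta,\mathrm d\xi)\geqslant c_1/2.$$

Choose $0\leqslant J'\leqslant J$ with $\|J-J'\|\leqslant c_1/4$ and $J'\leqslant C_3\Pi^M\otimes\Pi^M$, where $C_3$ is uniform. Let $G$ be the image of $\varphi(\sigma+\eta)S(\mathrm d\sigma)J'(\mathrm d\eta,\mathrm d\xi)$ under $\sigma+\eta+\xi$. Then
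$$\|G\|\geqslant c_1/4,\qquad G\leqslant SV,\qquad G\leqslant C_1C_3\Pi^{n+2M}\prec\Pi^{n+j}.$$
Hence $\|SV\wedge\Pi^{n+j}\|$ is bounded away from zero. □

**Proof of Theorem 2** Clearly (i) implies (ii). Assume (ii). Lemma 7 with $a=0$ gives (3). Take the $\delta$ corresponding to $\epsilon=1/2$. For real $f$ with $|f|_2=1$ let
$$A_n=\Big\{\eta:\Big|\eta(f)-n\int f\,\mathrm d\mu\Big|\leqslant\delta\sqrt n\Big\}.$$
By the central limit theorem, $\Pi^n(A_n)\leqslant\delta$ for large $n$. Chebyshev's inequality then gives $1/2\geqslant P^n(A_n)\geqslant1-\mathsf{Var}\,N(f)/\delta^2$. So (iii) holds with $\gamma=\delta^2/2$.

Assume (iii). Given $\epsilon$, fix $r$ with $(1-c)^r\leqslant\epsilon/2$, where $c$ comes from Lemma 12. For $n<rn_0$, (5) and (F2) give $S\prec\Pi^n$. For larger $n$, write $S=S_1\cdots S_r$ with $S_i\in\mathcal T_{n_i}$ and $n_i\geqslant\lfloor n/r\rfloor$. Then
$$S\leqslant\prod_{i=1}^r(S_i-S_i\wedge\Pi^{n_i})+\sum_{i=1}^r\Pi^{n_i}\prod_{j\ne i}S_j.$$
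The first term has mass at most $\epsilon/2$. Each of the other terms is $\prec\Pi^n$ by Lemma 8 with $m=2r$. This proves (i). □

**Proof of Theorem 1** Each of the three statements implies $P\ll\Pi$. Indeed, if $\Pi(A)=0$, the event that some subpattern lies in $A$ is null for every $\Pi^t$, by the Mecke formula. It has probability at least $P(A)$ under any law with $P$ as a factor. Given $P\ll\Pi$, the statements about sequences of events are equivalent to their $\epsilon$–$\delta$ forms for $\mathcal F=\{P\}$.

The Chebyshev argument above does not use (2), so (i) implies (iii) with $a=0$. Lemma 7 shows that (iii) implies (ii). Now assume (ii), so that (5) holds. To apply Theorem 2 we must verify (2) and the variance bound.

Evaluating (5) at the constant $z=\mathrm e^{\mathrm i/\sqrt t}$ gives $1-|\widehat P(z)|^2=O(1/t)$. Fatou's lemma, applied to the difference of two independent copies of $N(D)$, gives $\mathsf EN(D)^2<\infty$.

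Take increasing finite partitions of $D$ that generate its Borel sets, and ignore $\mu$-null cells. On each product of two cells of the $r$th partition, let $g^{(r)}$ be the ratio of the second factorial moment measure to $\mu^2$. Let $f_i$ be the normalized cell indicators, and let $K_r$ be the matrix of the kernel $g^{(r)}-1$ in this basis.

Consider the image of $X_t$ under $\eta\mapsto t^{-1/2}(\eta(f_i)-t\int f_i\mathrm d\mu)_i$. By a second-order expansion of characteristic functions, its Fourier transform at $y$ tends to $-\tfrac12y^{\mathsf T}K_ry\,\mathrm e^{-|y|^2/2}$. This is the transform of $\tfrac12(x^{\mathsf T}K_rx-\operatorname{tr}K_r)$ times the standard normal density. Testing against Schwartz functions and using $\|X_t\|\leqslant B$, we get
$$\mathsf E|Z^{\mathsf T}K_rZ-\operatorname{tr}K_r|\leqslant2B$$
for a standard normal vector $Z$.

The $L^1$ and $L^2$ norms of quadratic polynomials in $Z$ are equivalent, with constants independent of the dimension [19, Chapter 5]. So $|g^{(r)}-1|_2$, which is the Hilbert–Schmidt norm of $K_r$, is bounded. The martingale $g^{(r)}$ therefore converges to a pair correlation function $g\in L^2(\mu^2)$, and (2) holds.

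Finally, $\mathsf{Var}\,N(f)=\langle f,(I+K)f\rangle$, where $K$ is the compact operator with kernel $g-1$. Nondegeneracy makes the nonnegative operator $I+K$ injective, and hence bounded below. Theorem 2 gives (i). □

**Proof of Theorem 3** Cox processes satisfy $\mathsf{Var}\,N(f)\geqslant|f|_2^2$, so in both cases it remains to prove (4). Fix $\epsilon>0$. For each $t\geqslant1$ we find $0\leqslant P'\leqslant P$, with correlation functions $g_k'$ relative to $\mu^k$, such that
$$t\|P-P'\|\leqslant\epsilon,\qquad\sum_{k\geqslant2}t^{2-k}|g_k'|_2^2/k!\leqslant C_\epsilon.\tag{11}$$

In case (b) take $P'=P$. In case (a) restrict to the event $\int\Lambda^2/\lambda\,\mathrm ds\leqslant Mt$, with $M$ large enough for the first inequality. Let $\Lambda'$ be an independent copy of $\Lambda$ and $Y=\int\Lambda\Lambda'/\lambda\,\mathrm ds$. If both copies satisfy the restriction, then $Y\leqslant Mt$. Hence
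$$|g_k'|_2^2\leqslant(Mt)^{k-2}\,\mathsf EY^2=(Mt)^{k-2}|g|_2^2,$$
and (11) follows.

Use (6) with $\nu=\mu$ and $b=t$, and put $g_0'=\|P'\|$. Comparing generating functionals, whose series converge absolutely by (11), gives $P'\Pi^t=\sum_k\partial_{g_k'}\Pi^t/k!$. The density of $t\Pi^t(P'-\Pi)$ therefore has second moment
$$\sum_{k\geqslant0}t^{2-k}|g_k'-1|_2^2/k!.$$
The term $k=0$ is at most $\epsilon^2$, and the sum over $k\geqslant2$ is bounded by (11). For $v=1-g_1'$,
$$|v|_2^2=\int\eta(v)\,\mathrm d(P-P')\leqslant\|P-P'\|^{1/2}(1+|g|_2)^{1/2}|v|_2,$$
so the term $k=1$ is at most $\epsilon(1+|g|_2)$. Thus $X_t$ is within $\epsilon$ of a family with densities bounded in $L^2$, which proves (4).

In the stated family of Cox processes, Hölder's inequality bounds $g$, $\mathsf EN(D)^3$ and $\mathsf E\int\Lambda^2/\lambda\,\mathrm ds$ uniformly. So (2) holds, the preceding estimates are uniform, and Theorem 2 applies. □

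**Proof of Corollary 4** By (F2), the joint law of the pooled groups is $\prec$ its Poisson counterpart. Apply this to the events $\{|\Psi_n-c|>\epsilon\}$, where $c$ is the limit, and $\{|\Psi_n|>M\}$. □

## §6. Conclusions

For point processes with an integrable intensity function, contiguity of the pooled replicates to a Poisson process is decided by a single replicate. It must have no deterministic linear statistic, and its effect on rare events of a Poisson background must be $o(1/n)$. Under the uniform integrability condition (2), the same description holds uniformly over a model and for differently distributed replicates with a common intensity.

For these processes, the insensitivity to clustering found by Zhou's coauthor Zhao and Zhou [5] for one estimator extends to all consistency, rate and optimality statements in probability about the pooled pattern. Contiguity does not by itself transfer moments, almost sure statements or limiting distributions. Procedures that use all the replicate labels also need a separate analysis.
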